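\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\pg}{p_{\mathrm g}}

\title{Commitment and Secure Computation from One Sample of Unpredictable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
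Noise makes unconditionally secure two-party cryptography possible, but protocols normally rely on a statistical model of it. Even an unfair noisy channel (UNC) is memoryless and known up to one parameter. We dispense with the model. Alice and Bob obtain a single pair of bounded vectors in a Euclidean space of any dimension. We assume only that the vectors are within distance $\delta$ when both parties are honest, and that a dishonest Alice (resp.\ Bob), holding classical information, locates the other party's vector to within $\gamma_A$ (resp.\ $\gamma_B$) with probability at most $2^{-k}$.

We prove that if $\delta^2<\gamma_A^2+\gamma_B^2$, this one sample yields commitment or oblivious transfer of $\Omega(k)$-bit strings against malicious parties. It also yields secure evaluation, with abort, of any circuit of size $k^{\Omega(1)}$. If $\delta^2>\gamma_A^2+\gamma_B^2$, the assumptions can be met without communication, so the threshold is sharp. Our main tool shows that random projections turn every such sample into a Gaussian UNC, modulo a fixed period and up to an arbitrarily small rate of leakage. We deduce sharp thresholds for real and binary noise with arbitrary memory. We also show that oblivious transfer over a block of an unconstrained Gaussian channel tolerates leakage about the noise at every rate below half a bit per symbol, and at no rate above it.
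\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Commitment and oblivious transfer (OT) are the basic primitives of cryptography between two parties who distrust each other. In commitment, Alice fixes a string that Bob cannot read until she opens it, and that she cannot alter. In OT, Bob obtains one of two strings held by Alice; he learns nothing about the other, and she does not learn which one he took. OT suffices for all secure two-party computation~\cite{kilian,ips}. Against unbounded adversaries, neither primitive can be built on a noiseless link. Both can be built on a binary symmetric channel (BSC)~\cite{ck}, even at a constant rate~\cite{ikopsw}.

Such protocols need an exact description of the noise, which is hard to justify when the adversary owns one end of the channel. Damg{\aa}rd, Kilian and Salvail~\cite{dks} therefore introduced the binary \emph{unfair noisy channel} (UNC), where a cheater picks the crossover probability from an interval. They found the threshold for commitment, and Cr\'epeau \emph{et al.}~\cite{cdn} studied the optimal rate. The OT protocols of~\cite{dks,dfms,wul07,wul09} cover part of the range in which commitment is possible. Channels that only the receiver can influence are treated in~\cite{kms,cdlr}.

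Budkuley, Joshi, Mamindlapally and Yadav~\cite{bjmy} considered the Gaussian UNC$[\gamma^2,\delta^2]$, where the cheater picks the variance of white Gaussian noise from $[\gamma^2,\delta^2]$. For unconstrained inputs they showed that commitment is possible exactly when $\delta^2<2\gamma^2$, and that OT is impossible otherwise.

In a UNC the noise is still memoryless and of known shape. A few works go further. Correlation extractors~\cite{ikos,gims,bgmn} allow bounded leakage from a known distribution. Dowsley \emph{et al.}~\cite{dln} use noisy min-entropy sources against parties with bounded memory. Closest to our setting, Wu, Hayashi and Tomamichel~\cite{wht} let a cheater replace a BSC by any channel that satisfies a min-entropy bound, and they construct commitment. We are not aware of an earlier OT protocol in their model.

We ask how little must be known about the noise. The answer is that the factor $2$ found in~\cite{bjmy} depends neither on Gaussianity nor on independence. It governs the following resource, whose definition involves only distances.

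\begin{definition}[Unfair source]\label{def:source}
A $(\gamma_A,\gamma_B,\delta;k,\epsilon_0)$ unfair source is any two-party process after which an honest Alice holds $\bX\in\bbR^n$ and an honest Bob holds $\bY\in\bbR^n$, with norms at most a known $D$, such that:
\begin{enumerate}[(i)]
\item if both parties are honest, $\bbP(\|\bX-\bY\|>\delta)\le\epsilon_0$;
\item for every dishonest Alice, with view $V$, there is an event $\Omega_0$ of probability at least $1-\epsilon_0$ such that every function $\hat{\mathbf y}$ satisfies
$\bbP(\Omega_0,\ \|\bY-\hat{\mathbf y}(V)\|<\gamma_A)\le2^{-k}$;
\item the same holds for every dishonest Bob, with $\bX,\gamma_B$ in place of $\bY,\gamma_A$.
\end{enumerate}
\end{definition}

Conditions (ii) and (iii) bound the \emph{fuzzy min-entropy} of Fuller, Reyzin and Smith~\cite{frs}, who introduced it for key derivation. The source will be used only once, so no independence is hidden in repetition.

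\medskip
\textbf{Contributions:}
\begin{itemize}
\item When $\delta^2<\gamma_A^2+\gamma_B^2$, one sample gives commitment or OT of $\Omega(k)$ bits with error $\epsilon_0+2^{-\Omega(k)}$ (Theorem~\ref{thm:main}). It also gives secure evaluation with abort of circuits of size $k^{\Omega(1)}$ (Theorem~\ref{thm:sfe}). The constants do not depend on the dimension. The opposite strict inequality admits useless sources (Theorem~\ref{thm:impos}).
\item We show that random projections extract Gaussian noise from any unpredictable vector, modulo a fixed period and up to small leakage (Theorem~\ref{thm:gauss}). In this sense the Gaussian UNC is universal.
\item We find the thresholds, up to boundary cases, for additive noise restricted only in energy and density under unconstrained inputs, for the model of~\cite{wht} with classical adversaries, and for leaky Gaussian and binary channels (Corollaries~\ref{cor:real}--\ref{cor:leak}).
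\end{itemize}

\noindent\textbf{Organization of paper:} Section~\ref{sec:prelim} collects the tools we use, and Section~\ref{sec:model} defines security. Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} proves the converse, the projection theorem and the corollaries, and outlines achievability. The protocols and their analysis are in the Appendix.

\section{Notation and Preliminaries}\label{sec:prelim}
Balls are open and Euclidean, $\log$ has base $2$, and $h_2$ is the binary entropy. We put $p*p'=p+p'-2pp'$. The distance between two laws is their statistical distance. A \emph{sign} is a $\{\pm1\}$-valued random variable. The divergence, in nats, of a sign with mean $\nu$ from a uniform sign is
\begin{equation}\label{eq:psi}
\psi(\nu)=\sum_{j\ge1}\frac{\nu^{2j}}{2j(2j-1)},\qquad \frac{\nu^2}{2}\le\psi(\nu)\le\nu^2\ln2 .
\end{equation}

For a discrete $W$ and an event $\Omega$, the guessing probability is $\pg(W,\Omega|V)=\bbE\max_w\bbP(W=w,\Omega|V)$. We omit $\Omega$ when it is certain. Appending to $V$ a variable with $N$ values multiplies $\pg$ by at most $N$. We use the \emph{leftover hash lemma}~\cite{ill} in the following form. If $H$ is an independent universal hash function with $\ell$ output bits, then replacing $H(W)$ by a uniform string changes the law of $(V,H,H(W))$ on $\Omega$ by at most $\frac12\sqrt{2^\ell\pg(W,\Omega|V)}$.

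We also use sequential composition~\cite{canetti} and the \emph{completeness of OT}~\cite{kilian,ips}. The latter says that a randomized two-party circuit of size $s$ can be evaluated, securely with abort against malicious parties and with error $2^{-\kappa}$, from $\mathrm{poly}(s,\kappa)$ ideal bit OTs.

Finally we need algebraic geometry codes, used for secret sharing as in~\cite{cc}. Fix $q=2^{200}$. By~\cite{gs} there are function fields over $\bbF_q$ with at least $200g$ rational places, whose genera $g$ tend to infinity with bounded consecutive ratios. Put $m=100g$, so that $4^m=q^g$. Fix distinct rational places $\mathfrak p_\infty,\mathfrak p_1,\dots,\mathfrak p_m,\mathfrak q_1,\dots,\mathfrak q_{5g}$. Let $\cL$ and $\cL'$ be the Riemann--Roch spaces of $20g\,\mathfrak p_\infty$ and $98g\,\mathfrak p_\infty$. Write $f_j=f(\mathfrak p_j)$ and $\bar f=(f(\mathfrak q_i))_{i\le5g}$. The Riemann--Roch theorem gives:
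\begin{itemize}
\item[(L1)] The values of a uniform $f\in\cL$ at any $18g$ of the places $\mathfrak p_j,\mathfrak q_i$ are independent and uniform.
\item[(L2)] A nonzero $f\in\cL$ has at most $20g$ zeros, and products of two elements of $\cL$ lie in $\cL'$.
\item[(L3)] The map $h\mapsto(h_j)_{j\le m}$ is injective on $\cL'$. Its image is a code of distance at least $2g$ and codimension less than $3g$.
\end{itemize}

\section{System Model and Problem Description}\label{sec:model}
Alice and Bob use the source once, independently of their inputs, and then talk over a noiseless authenticated link. They know $n$, $D$ and the parameters of Definition~\ref{def:source}, but nothing else about the source. One of them may be dishonest. This party is classical and computationally unbounded, and may deviate arbitrarily. Missing or malformed messages are replaced by default ones. Simulators are not required to be efficient.

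\begin{definition}[Commitment]
A commitment protocol has error $\epsilon$ if it is:
\emph{sound}, meaning that an honest opening is rejected with probability at most $\epsilon$;
\emph{concealing}, meaning that the views of any Bob after commitments to two strings are $\epsilon$-close; and
\emph{binding}, meaning that any Alice produces acceptable openings of two different strings with probability at most $\epsilon$.
\end{definition}

\begin{definition}[Oblivious transfer]
Alice has $s_0,s_1\in\{0,1\}^\ell$ and Bob has $\sigma\in\{0,1\}$. An OT protocol has error $\epsilon$ if the following hold.
\begin{enumerate}[(i)]
\item When both are honest, Bob outputs $s_\sigma$ with probability at least $1-\epsilon$.
\item For every dishonest Alice there is a random triple $(V^*,S_0^*,S_1^*)$ such that, for each $\sigma$, her view and Bob's output are jointly $\epsilon$-close to $(V^*,S_\sigma^*)$.
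\item For every dishonest Bob, a simulator that may read just one of $s_0,s_1$ produces his view within distance $\epsilon$, for all $s_0,s_1$.
\end{enumerate}
\end{definition}

For general circuits we use the usual simulation-based definition, in which a dishonest party may abort after seeing its output. Our main example of a source is the following channel.

\begin{definition}[Unstructured UNC]
Let $0<\gamma<\delta$. The unstructured UNC$[\gamma^2,\delta^2]$ maps one block $\bx\in\bbR^n$ to $\bx+\bZ$. The law of $\bZ$ may be any law supported on $\|\mathbf z\|^2\le n\delta^2$ with density at most $(2\pi e\gamma^2)^{-n/2}$. Honest parties do not know this law, and a dishonest party chooses it.
\end{definition}

If $\gamma<\theta<\delta$, then $\cN(0,\theta^2I_n)$ becomes admissible after conditioning on a spherical shell of probability $1-2^{-\Omega(n)}$. Thus the model contains every Gaussian UNC whose interval lies strictly inside $[\gamma^2,\delta^2]$.

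\section{Our Main Results}\label{sec:results}
Throughout, $\gamma_A,\gamma_B,\delta>0$ are fixed. We begin with the negative result.

\begin{theorem}[Impossibility]\label{thm:impos}
Let $\delta^2>\gamma_A^2+\gamma_B^2$. For all $k$, all $\epsilon_0>0$ and all large $n$, some $(\gamma_A,\gamma_B,\delta;k,\epsilon_0)$ unfair source yields neither bit commitment nor bit OT with error below an absolute constant, however often it is used.
\end{theorem}

On the other side of the threshold, a single protocol works for all sources.

\begin{theorem}[Achievability]\label{thm:main}
Let $\delta^2<\gamma_A^2+\gamma_B^2$. There are $c,k_0>0$, depending only on $\gamma_A,\gamma_B,\delta$, with the following property. For all $k\ge k_0$, $n$ and $D$, there are a commitment protocol and an OT protocol for strings of $\lfloor ck\rfloor$ bits, each of which has error $\epsilon_0+2^{-ck}$ when given one sample of any $(\gamma_A,\gamma_B,\delta;k,\epsilon_0)$ unfair source.
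\end{theorem}

\begin{remark}
The linear length cannot be improved in general: $n$ uses of a BSC form such a source with $k=\Theta(n)$, and the BSC has finite OT capacity~\cite{ac}. Our constant $c$ is very small, and we do not determine the optimal one.
\end{remark}

General computation needs many independent transfers, so it does not follow directly from Theorem~\ref{thm:main}. One sample is nevertheless enough.

\begin{theorem}[Secure computation]\label{thm:sfe}
Let $\delta^2<\gamma_A^2+\gamma_B^2$. There are $c,k_0>0$, depending only on $\gamma_A,\gamma_B,\delta$, such that for $k\ge k_0$ every two-party circuit of size at most $k^c$ can be evaluated, securely with abort and with error $\epsilon_0+2^{-k^c}$, from one sample of any $(\gamma_A,\gamma_B,\delta;k,\epsilon_0)$ unfair source.
\end{theorem}

Both theorems rest on a fact about random projections. Fix $\gamma,T>0$. Let $\cQ$ be the set of laws of $\mathbf W+\bN'\bmod T$, where $\bN'\sim\cN(0,(1+\gamma^2)I_M)$ and $\mathbf W\in\bbR^M$ is arbitrary and independent of $\bN'$. For a random $\bX\in\bbR^n$ and an $M\times n$ matrix $G$, let $P_G$ be the law of $G\bX+\bN\bmod T$, where $\bN\sim\cN(0,I_M)$ is independent of $\bX$. Identifying laws with densities, put
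\[
\Delta_K(G)=\inf_{Q\in\cQ}\int(P_G-KQ)_+ .
\]

\begin{theorem}[Extraction of Gaussian noise]\label{thm:gauss}
There is $c=c(\gamma,T)>0$ such that the following holds for $0<\tau\le\frac12$, $1\le M\le c\tau^3k$ and $K\ge1$. If $\bX$ lies in each ball of radius $\gamma$ with probability at most $2^{-k}$, and $G$ has independent standard Gaussian entries, then
\[
\bbE\,\Delta_K(G)\le e^{\tau M}/K+2^{-k/4}.
\]
\end{theorem}

So the projections carry white Gaussian noise of the full variance $\gamma^2$, on top of $\bN$, up to a factor $K$ in probability. This factor amounts to $O(\tau)$ bits of leakage per coordinate.

\begin{remark}
Projections are known to be nearly Gaussian when $\|\bX\|$ is concentrated and independent copies of $\bX$ are nearly orthogonal~\cite{df,reeves}. Our two-copy moment calculation follows Reeves~\cite{reeves}. We assume neither property. Instead we obtain both on the pieces of a decomposition, which resembles the removal of dense clusters in data-dependent hashing~\cite{ar}.
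\end{remark}

We now specialize to channels.

\begin{corollary}\label{cor:real}
Consider the unstructured UNC$[\gamma^2,\delta^2]$ with unconstrained input. If $\delta^2<2\gamma^2$, the conclusions of Theorems~\ref{thm:main} and~\ref{thm:sfe} hold with $k=\Omega(n)$ and $\epsilon_0=0$. If $\delta^2>2\gamma^2$, commitment and OT with vanishing error are impossible.
\end{corollary}

In particular, the impossibility of OT in~\cite[Cor.~2]{bjmy} is tight.

\begin{corollary}\label{cor:binary}
Let $0<p,p_A,p_B<\frac12$. Consider a process that outputs $\bX,\bY\in\{0,1\}^n$ and satisfies each of the following on an event $\Omega_0$ of probability at least $1-\epsilon_0$. For honest parties, the strings differ in at most $pn$ places. For a dishonest Alice, $\pg(\bY,\Omega_0|V)\le2^{-nh_2(p_A)}$. For a dishonest Bob, $\pg(\bX,\Omega_0|V)\le2^{-nh_2(p_B)}$.

If $p<p_A*p_B$, the conclusions of Theorems~\ref{thm:main} and~\ref{thm:sfe} hold with $k=\Omega(n)$. If $p>p_A*p_B$, such a process with $\epsilon_0=2^{-\Omega(n)}$ can be run over the noiseless link.
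\end{corollary}

This covers the model of~\cite{wht} when the adversary is classical. That paper also allows quantum side information, which we do not treat.

\begin{corollary}\label{cor:leak}
Let a channel be used on one block of length $n$, and let a dishonest party learn the value on the noise vector of a $\lambda n$-bit function of its choice. Put $\lambda^*=\frac12$ for a white Gaussian channel of known variance with unconstrained input. Put $\lambda^*=h_2(p)-h_2(p')$ for a BSC$(p)$, where $0<p'<p<\frac12$ and $p'*p'=p$. If $\lambda<\lambda^*$, OT is possible at a positive rate with error $2^{-\Omega(n)}$. If $\lambda>\lambda^*$, even bit OT with vanishing error is impossible.
\end{corollary}

\section{Proofs}\label{sec:proofs}
\subsection{Converse: Proof of Theorem~\ref{thm:impos}}
Choose $\gamma_A'>\gamma_A$ and $\gamma_B'>\gamma_B$ with $\gamma_A'^2+\gamma_B'^2<\delta^2$. Alice privately draws $\bX$ uniformly from the ball of radius $\gamma_B'$ about the origin. Bob draws $\bY$ in the same way, with radius $\gamma_A'$. The prediction probabilities are at most $(\gamma_B/\gamma_B')^n$ and $(\gamma_A/\gamma_A')^n$. Also $\bbE\langle\bX,\bY\rangle^2\le\gamma_A'^2\gamma_B'^2/n$, so $\|\bX-\bY\|\le\delta$ with probability tending to one. This source consists of local randomness alone, and the impossibility of both primitives over a noiseless link (see~\cite{dks}) applies. \qed

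\subsection{Extraction of Gaussian Noise: Proof of Theorem~\ref{thm:gauss}}
Let $\vartheta(s)=\sum_{l\in\mathbb Z}e^{-2\pi^2l^2s/T^2}$. This is $T$ times the density at $0$ of $\cN(0,s)$ reduced modulo $T$. Put $r_j^2=\gamma^2+j\tau^2$, and let $J\ge1$ be least with $\vartheta(r_J^2)\le e^\tau$. Then $r_J^2=O(\log\frac1\tau)$ and $J=O(\tau^{-2}\log\frac1\tau)$. So for small enough $c$,
\begin{equation}\label{eq:M}
(1+r_J^2)^M\le2^{k/(2J)},\qquad\vartheta(2)^M\le2^{k/4}.
\end{equation}

\noindent\textbf{(a) Decomposition.} Start with the law of $\bX$. Call a ball of radius $r_j$, $0\le j\le J$, \emph{heavy} if the mass remaining in it exceeds $2^{-k+jk/(2J)}$. While a heavy ball exists, take one with the least $j$ and remove the mass in it as a piece. By hypothesis $j\ge1$, and the process stops after at most $2^k$ steps. After normalization, each piece lives in a ball of some radius $r\in[\gamma,r_J]$ and, by minimality of $j$, gives mass at most $2^{-k/(2J)}$ to every ball of radius $\sqrt{r^2-\tau^2}$.

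The remainder gives mass at most $2^{-k/2}$ to every ball of radius $r_J$. If its total mass is at most $2^{-k/4}$, we discard it, which accounts for the last term of the theorem. Otherwise it forms a last piece, which after normalization gives mass at most $2^{-k/4}$ to these balls.

The set $\cQ$ is convex, and $(P-KQ)_+\le P^2/(4KQ)$. It therefore suffices to find, for each piece, laws $Q_G\in\cQ$ with
\begin{equation}\label{eq:goal}
\bbE\int P_G^2/Q_G\le4e^{\tau M},
\end{equation}
where $P_G$ now refers to that piece.

\medskip\noindent\textbf{(b) A piece in a ball of centre $\mathbf o$ and radius $r$.} Put $s=1+r^2$ and $Q_G=\cN(G\mathbf o,sI_M)\bmod T$. This law is in $\cQ$ because $r\ge\gamma$. Reduction modulo $T$ cannot increase $\int P^2/Q$, so we compute in $\bbR^M$.

Let $\mathbf o+\bu$ and $\mathbf o+\bv$ be independent samples of the piece. Let $\varphi_s$ be the density of $\cN(0,s)$. Let $\varphi_{\bu,\bv}$ be the centred bivariate normal density with variances $1+\|\bu\|^2$, $1+\|\bv\|^2$ and covariance $\langle\bu,\bv\rangle$. The rows of $G$ are independent, so $\bbE\int P_G^2/Q_G\le\bbE\,F(\bu,\bv)^M$, where
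\[
F(\bu,\bv)=\int\frac{\varphi_{\bu,\bv}(y,y)}{\varphi_s(y)}\,dy
=\frac{s}{\sqrt{(s-\langle\bu,\bv\rangle)^2-(r^2-\|\bu\|^2)(r^2-\|\bv\|^2)}} .
\]
We have $(r^2-\|\bu\|^2)(r^2-\|\bv\|^2)\le(r^2-\|\bu\|\|\bv\|)^2\le(r^2-\langle\bu,\bv\rangle)^2$. Hence the radicand is at least $1$, the Gaussian integral converges, and always $F\le s$.

If $\langle\bu,\bv\rangle>\tau r$, then $\|\bv-\tau\bu/r\|^2<r^2-\tau^2$. By (a), each of the events
\[
\|\bu\|^2<r^2-\tau^2,\qquad\|\bv\|^2<r^2-\tau^2,\qquad\langle\bu,\bv\rangle>\tau r
\]
thus has probability at most $2^{-k/(2J)}$. Outside them, since $r\le s/2$, the radicand is at least $s^2(1-\tau/2)^2-\tau^4\ge s^2(1-\tau)$, and so $F\le e^\tau$. By~\eqref{eq:M}, $\bbE F^M\le e^{\tau M}+3$, which gives~\eqref{eq:goal}.

\medskip\noindent\textbf{(c) The last piece.} Take $Q_G$ uniform on the torus, which is in $\cQ$. For independent samples $\bX,\bX'$ of the piece,
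\[
\bbE\int P_G^2/Q_G=\bbE\,\vartheta(2+\|\bX-\bX'\|^2)^M\le e^{\tau M}+2^{-k/4}\vartheta(2)^M\le e^{\tau M}+1 .
\]
This gives~\eqref{eq:goal} and completes the proof. \qed

\subsection{Achievability: Proof of Theorems~\ref{thm:main} and~\ref{thm:sfe}}
\textbf{Overview:} The parties first choose a projection matrix. They cannot toss fair coins yet, but Theorem~\ref{thm:gauss} fails only for a tiny fraction of matrices, and a weak selection protocol avoids these.

Each projection is then rounded to a sign through a cosine of frequency $\omega$. The honest signs have correlation at least $\frac12e^{-\omega^2(\delta^2+2)/2}$. Up to leakage, the two possible cheaters predict them with biases at most $e^{-\omega^2(\gamma_A^2+1)/2}$ and $e^{-\omega^2(\gamma_B^2+1)/2}$. When $\delta^2<\gamma_A^2+\gamma_B^2$ and $\omega$ is large, the correlation exceeds the product of the biases. We show that this gives OT with small constant error from a constant number of signs.

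Linearly many such transfers are then combined by a code, which removes both their errors and the leakage. For Theorem~\ref{thm:sfe} we take fewer projections, so that the leakage is small enough to be removed after a general computation. The details are in the Appendix.

\subsection{Channels: Proof of Corollaries~\ref{cor:real}--\ref{cor:leak}}
\noindent\textbf{(a) Corollary~\ref{cor:real}.} Choose $\gamma'<\gamma$ with $\delta^2<2\gamma'^2$. Alice sends $\bX$, uniform in the ball of radius $\sqrt{nP}$. If Bob receives a vector of norm above $\sqrt n(\sqrt P+\delta)$, he replaces it by a fresh uniform point of that ball. A ball of radius $\gamma'\sqrt n$ has volume at most $(2\pi e\gamma'^2)^{n/2}$. So a dishonest Alice and a dishonest Bob locate the other vector to within $\gamma'\sqrt n$ with probabilities at most
\begin{equation}\label{eq:vol}
(\gamma'/\gamma)^n+(\gamma'/\sqrt P)^n\qquad\text{and}\qquad(1+\delta/\sqrt P)^n(\gamma'/\gamma)^n ,
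\end{equation}
respectively. For the second bound, integrate the joint density of $(\bX,\bY)$ over $\|\mathbf y\|\le\sqrt n(\sqrt P+\delta)$ and $\|\bx-\hat\bx(\mathbf y)\|<\gamma'\sqrt n$. For a large constant $P$, dividing by $\sqrt n$ gives a $(\gamma',\gamma',\delta;\Omega(n),0)$ source.

If $\delta^2>2\gamma^2$, choose $\gamma^2<\theta^2<\delta^2/2$. Up to error $2^{-\Omega(n)}$ the model contains the Gaussian UNC$[\theta^2,2\theta^2]$, which has a noiseless simulation~\cite[Lemma~1, Cor.~2]{bjmy}.

\medskip\noindent\textbf{(b) Corollary~\ref{cor:binary}.} Let $\mathbf U$ be uniform on the points of $\{\pm1\}^n$ in a ball of squared radius $(1-s^2)n$, and let $\nu_i=\bbE U_i$. Then $\sum_i(1-\nu_i^2)\le(1-s^2)n$. Since $\psi$ is increasing and convex in $\nu^2$, we get $\sum_i\psi(\nu_i)\ge n\psi(s)$. By subadditivity of entropy, the ball has at most $2^{nh_2((1-s)/2)}$ such points.

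If $p<p_A*p_B$, choose $s_A\in(1-2p_A,1)$ and $s_B\in(1-2p_B,1)$ with $s_As_B<1-2p$. Alice writes her bits as $\pm s_A/\sqrt n$ and Bob writes his as $\pm s_B/\sqrt n$. By the count above, this is a source with $k=\Omega(n)$ and
\[
\gamma_A^2=s_B^2(1-s_A^2),\quad\gamma_B^2=s_A^2(1-s_B^2),\quad\delta^2=s_A^2+s_B^2-2s_As_B(1-2p)<\gamma_A^2+\gamma_B^2 .
\]
If $p>p_A*p_B$, Alice announces a uniform string. She privately flips its bits with probability slightly above $p_B$, and Bob flips them with probability slightly above $p_A$. The three conditions hold when the flips are typical.

\medskip\noindent\textbf{(c) Corollary~\ref{cor:leak}.} Let $\Omega_0$ be the event that the noise is typical. A cheater could guess the leaked value, so leakage multiplies prediction probabilities on $\Omega_0$ by at most $2^{\lambda n}$. For Gaussian noise of variance $\theta^2$ and $\lambda<\frac12$, choose $\gamma<\theta<\delta$ and $\gamma'<2^{-\lambda}\gamma$ with $\delta^2<2\gamma'^2$, and use~\eqref{eq:vol} with $P$ large. For the BSC with uniform input, apply Corollary~\ref{cor:binary} with $p_A=p_B>p'$ such that $h_2(p_A)<h_2(p)-\lambda$, and with distance parameter slightly above $p$.

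For the converse, write the noise as $\bZ=\bZ_1+\bZ_2$, where the summands are independent with i.i.d.\ $\cN(0,\theta^2/2)$ entries (resp.\ Bernoulli$(p')$ entries, added modulo $2$). Then $I(\bZ;\bZ_1)=n\lambda^*$. Let $\lambda>\lambda^*$. Alice draws $2^{\lfloor\lambda n\rfloor}$ independent copies of $\bZ_1$. She asks for the index of one of them, selected with probability proportional to the likelihood of $\bZ$. By the soft covering lemma~\cite{cuff}, the selected vector and $\bZ$ are jointly $o(1)$-close to $(\bZ_1,\bZ)$. Bob can likewise obtain $\bZ_2$. Each party can thus follow the protocol and obtain its view of the noiseless protocol in which Alice sends $\bX+\bZ_1$ and Bob adds $\bZ_2$. Noiseless OT is impossible even against such passive parties. \qed

\begin{thebibliography}{99}
\bibitem{kilian} J. Kilian, ``Founding cryptography on oblivious transfer,'' STOC, 1988.
\bibitem{ips} Y. Ishai, M. Prabhakaran and A. Sahai, ``Founding cryptography on oblivious transfer -- efficiently,'' CRYPTO, 2008.
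\bibitem{ck} C. Cr\'epeau and J. Kilian, ``Achieving oblivious transfer using weakened security assumptions,'' FOCS, 1988.
\bibitem{ikopsw} Y. Ishai, E. Kushilevitz, R. Ostrovsky, M. Prabhakaran, A. Sahai and J. Wullschleger, ``Constant-rate oblivious transfer from noisy channels,'' CRYPTO, 2011.
\bibitem{dks} I. Damg{\aa}rd, J. Kilian and L. Salvail, ``On the (im)possibility of basing oblivious transfer and bit commitment on weakened security assumptions,'' EUROCRYPT, 1999.
\bibitem{cdn} C. Cr\'epeau, R. Dowsley and A. C. A. Nascimento, ``On the commitment capacity of unfair noisy channels,'' arXiv:1905.10921.
\bibitem{dfms} I. Damg{\aa}rd, S. Fehr, K. Morozov and L. Salvail, ``Unfair noisy channels and oblivious transfer,'' TCC, 2004.
\bibitem{wul07} J. Wullschleger, ``Oblivious-transfer amplification,'' EUROCRYPT, 2007.
\bibitem{wul09} J. Wullschleger, ``Oblivious transfer from weak noisy channels,'' TCC, 2009.
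\bibitem{kms} D. Khurana, H. K. Maji and A. Sahai, ``Secure computation from elastic noisy channels,'' EUROCRYPT, 2016.
\bibitem{cdlr} I. Cascudo, I. Damg{\aa}rd, F. Lacerda and S. Ranellucci, ``Oblivious transfer from any non-trivial elastic noisy channel via secret key agreement,'' TCC, 2016.
\bibitem{bjmy} A. J. Budkuley, P. Joshi, M. Mamindlapally and A. K. Yadav, ``Commitment over Gaussian unfair noisy channels,'' arXiv:2305.07118.
\bibitem{ikos} Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai, ``Extracting correlations,'' FOCS, 2009.
\bibitem{gims} D. Gupta, Y. Ishai, H. K. Maji and A. Sahai, ``Secure computation from leaky correlated randomness,'' CRYPTO, 2015.
\bibitem{bgmn} A. R. Block, D. Gupta, H. K. Maji and H. H. Nguyen, ``Secure computation using leaky correlations (asymptotically optimal constructions),'' TCC, 2018.
\bibitem{dln} R. Dowsley, F. Lacerda and A. C. A. Nascimento, ``Commitment and oblivious transfer in the bounded storage model with errors,'' arXiv:1510.06623.
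\bibitem{wht} J. Wu, M. Hayashi and M. Tomamichel, ``String commitment from unstructured noise,'' arXiv:2501.00281.
\bibitem{frs} B. Fuller, L. Reyzin and A. Smith, ``When are fuzzy extractors possible?'' ASIACRYPT, 2016.
\bibitem{ill} R. Impagliazzo, L. Levin and M. Luby, ``Pseudo-random generation from one-way functions,'' STOC, 1989.
\bibitem{canetti} R. Canetti, ``Security and composition of multiparty cryptographic protocols,'' \emph{J. Cryptology}, vol.~13, 2000.
\bibitem{cc} H. Chen and R. Cramer, ``Algebraic geometric secret sharing schemes and secure multi-party computations over small fields,'' CRYPTO, 2006.
\bibitem{gs} A. Garcia and H. Stichtenoth, ``On the asymptotic behaviour of some towers of function fields over finite fields,'' \emph{J. Number Theory}, vol.~61, 1996.
\bibitem{ac} R. Ahlswede and I. Csisz\'ar, ``On oblivious transfer capacity,'' ISIT, 2007.
\bibitem{df} P. Diaconis and D. Freedman, ``Asymptotics of graphical projection pursuit,'' \emph{Ann. Statist.}, vol.~12, 1984.
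\bibitem{reeves} G. Reeves, ``Conditional central limit theorems for Gaussian projections,'' arXiv:1612.09252.
\bibitem{ar} A. Andoni and I. Razenshteyn, ``Optimal data-dependent hashing for approximate near neighbors,'' STOC, 2015.
\bibitem{cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{ggl} O. Goldreich, S. Goldwasser and N. Linial, ``Fault-tolerant computation in the full information model,'' \emph{SIAM J. Comput.}, vol.~27, 1998.
\bibitem{rr} A. Rahimi and B. Recht, ``Random features for large-scale kernel machines,'' NIPS, 2007.
\bibitem{dfrss} I. Damg{\aa}rd, S. Fehr, R. Renner, L. Salvail and C. Schaffner, ``A tight high-order entropic quantum uncertainty relation with applications,'' CRYPTO, 2007.
\bibitem{bdoz} R. Bendlin, I. Damg{\aa}rd, C. Orlandi and S. Zakarias, ``Semi-homomorphic encryption and multiparty computation,'' EUROCRYPT, 2011.
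\bibitem{beaver} D. Beaver, ``Precomputing oblivious transfer,'' CRYPTO, 1995.
\end{thebibliography}

\appendix
\subsection{Our Achievability Protocol}\label{app:protocol}
We may assume $\epsilon_0\le\frac12$. In the analysis we condition on $\|\bX-\bY\|\le\delta$ when both parties are honest, and on $\Omega_0$ otherwise. This adds $\epsilon_0$ to the final error and replaces $2^{-k}$ by $2^{1-k}$. Put
\[
r_A=e^{-\omega^2(1+\gamma_A^2)/2},\qquad r_B=e^{-\omega^2(1+\gamma_B^2)/2}.
\]
Since $\delta^2<\gamma_A^2+\gamma_B^2$, we can fix a large $\omega$ and then a number $\rho_0$ with
\begin{equation}\label{eq:gap}
4r_Ar_B<\rho_0\le\min\{r_A,\ r_B,\ \tfrac12e^{-\omega^2(\delta^2+2)/2}\}.
\end{equation}

In the \emph{sign model}, Alice holds signs $a_1,a_2,\dots$ and Bob holds signs $b_1,b_2,\dots$. If both are honest, the pairs $(a_j,b_j)$ are i.i.d.\ with an unknown correlation $\bbE a_jb_j\ge\rho_0$. Given the initial view of a dishonest Alice, the $b_j$ are independent with means in $[-r_A,r_A]$. The same holds for a dishonest Bob, with $a_j$ and $r_B$.

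We often run subprotocols in this model one after another, each on fresh signs and coins. The probability of a transcript then factorizes over them. Hence each keeps its guarantees conditionally on the past. Moreover, given the cheater's view, the honest party's data in different subprotocols are independent, each with the conditional law it had when its subprotocol ended. We call this the \emph{product rule}.

The protocol uses three components, proved in Appendices~\ref{app:select}--\ref{app:inner}. The first is the random selection of Goldreich, Goldwasser and Linial~\cite{ggl}. The second is entropy splitting, as in~\cite{wul07,dfrss}.

\begin{claim}\label{clm:select}
Over the noiseless link, the parties can select $R\in\{0,1\}^s$ so that $R$ is uniform if both are honest. If one is honest, then $\bbE f(R)\le15\sqrt p$ for every $f:\{0,1\}^s\to[0,1]$ with average $p$.
\end{claim}

In an \emph{$(\epsilon,p)$ raw transfer}, Bob has input $\sigma$ and Alice obtains a pair $(W_0,W_1)$. If both are honest, Bob obtains $W_\sigma$ except with probability $\epsilon$. The views of a dishonest Alice for $\sigma=0$ and $\sigma=1$ are $\epsilon$-close. For a dishonest Bob, $\pg((W_0,W_1)|V)\le p$.

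\begin{claim}\label{clm:raw}
After an $(\epsilon,p)$ raw transfer, let Alice send independent universal hash functions $H_0,H_1$ and the strings $s_i\oplus H_i(W_i)$. For $\ell\le\frac18\log\frac1p$, this is an OT of $\ell$-bit strings with error $\epsilon+p^{1/8}$.
\end{claim}

\begin{claim}\label{clm:inner}
In the sign model under~\eqref{eq:gap}, for every $\ell$ and $\epsilon>0$, finitely many signs give an OT of $\ell$-bit strings with error $\epsilon$.
\end{claim}

Claim~\ref{clm:inner} gives the following \emph{multiplication step}. Let $\xi_1,\dots,\xi_{200}$ be a basis of $\bbF_q$ over $\bbF_2$. Alice draws uniform $u,v^{(1)},\dots,v^{(200)}\in\bbF_q$, and Bob draws a uniform $x=\sum_ix^{(i)}\xi_i$. In the $i$th OT, Bob uses $x^{(i)}$ to choose from $(v^{(i)},v^{(i)}+u\xi_i)$. Let $z$ be the sum of his outputs and $v=\sum_iv^{(i)}$. With ideal OTs, $z=ux+v$, Alice learns nothing about $x$, and Bob learns nothing about $u$. Fix the OT error so small that honest parties have $z=ux+v$ with probability at least $0.999$, and that a cheater guesses the other party's element, $x$ or $u$, with probability at most $2/q$. The step uses a constant number $d$ of signs per party. Put $M=dm$, with $m=100g$ chosen in Appendix~\ref{app:rate}.

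\medskip\noindent$\bullet$ \textbf{\underline{Preparation Phase:}}

\noindent(P1) After using the source, the parties select a string by Claim~\ref{clm:select} and read it as an $M\times n$ matrix $\tilde G$ of Gaussian quantiles. The precision is such that, for a uniform string, $\tilde G$ can be coupled with a standard Gaussian matrix $G$ so that $2D\,\bbE\|G-\tilde G\|\le2^{-k}$.

\noindent(P2) They compute $\tilde\bX=\tilde G\bX+\bN_A$ and $\tilde\bY=\tilde G\bY+\bN_B$ with private standard Gaussian noises. Alice announces independent uniform phases $\phi_j\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$. She draws signs $a_j$ with means $\cos(\omega\tilde X_j+\phi_j)$, and Bob draws signs $b_j$ with means $\cos(\omega\tilde Y_j+\phi_j)$. (These means are random Fourier features~\cite{rr}.)

\noindent(P3) They run $m$ multiplication steps. Alice obtains $\bu,\bv\in\bbF_q^m$ and Bob obtains $\bx,\mathbf z\in\bbF_q^m$.

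\medskip\noindent For commitment to a string $s\in\{0,1\}^\ell$, they continue as follows.

\medskip\noindent$\bullet$ \textbf{\underline{Commit and Reveal Phases:}}

\noindent(C1) Alice draws $f\in\cL$ uniformly. She sends $(f_j-u_j)_{j\le m}$, a universal hash function $H$, and $s\oplus H(\bar f)$.

\noindent(R1) To open, she sends $f$ and $\bv$. Bob recomputes $\bu$ and $s$. He accepts if $z_j=u_jx_j+v_j$ for all but at most $g$ indices.

\medskip\noindent For OT, they continue instead as follows. These steps adapt the code-based correlation extractors of~\cite{gims,bgmn}. We take the masking code to have high rate, which limits what a malformed query can reveal.

\medskip\noindent$\bullet$ \textbf{\underline{Transfer Phase:}}

\noindent(T1) Bob draws $r\in\cL$ uniformly subject to $\bar r=(\sigma,\dots,\sigma)$, and $\mathbf w\in\bbF_q^m$ uniformly. He sends $\mathbf w$ and $e_j=r_j-w_jx_j$ for all $j$.

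\noindent(T2) Alice draws $f\in\cL$ and $h\in\cL'$ uniformly. She sends $y_j=f_j-u_j$ and $y_j'=h_j+u_je_j-w_jv_j$ for all $j$. She sets $W_0=\bar h$ and $W_1=\bar f+\bar h$.

\noindent(T3) Bob decodes the word $(y_jr_j+y_j'+w_jz_j)_{j\le m}$ to a nearest $h^*\in\cL'$ and takes $\bar h^*$ as $W_\sigma$.

\noindent(T4) They finish as in Claim~\ref{clm:raw}.

\subsection{Positivity of the Rate}\label{app:rate}
The next claim, proved in Appendix~\ref{app:front}, relates the actual signs to the sign model.

\begin{claim}\label{clm:front}
There is $c_1>0$ such that the following holds after (P1) and (P2), for any $0<\tau\le\frac12$, $M\le c_1\tau^3k$ and $K\ge1$. If both parties are honest, the signs are $2^{-k}$-close to a mixture of honest laws of the sign model. If one is dishonest, there is an event $\Omega$ with
\[
\bbP(\Omega^c)=O\big(\sqrt{e^{\tau M}/K}+2^{-k/16}\big)
\]
on which the joint law of the cheater's view and the honest signs is at most $K$ times a law that a cheater can produce in the sign model.
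\end{claim}

For Theorem~\ref{thm:main}, take $\tau=1/(4d)$ and $K=2^m$, and take the largest available genus with $dm\le c_1\tau^3k$. The constant $d$ was fixed before $\tau$, so $m=\Theta(k)$. Also $e^{\tau M}/K=e^{m/4}2^{-m}\le2^{-m/2}$, so $\bbP(\Omega^c)=2^{-\Omega(k)}$.

In the sign model, the product rule bounds the probability of guessing all of $\bx$, or all of $\bu$, by $(2/q)^m$. The bound of Claim~\ref{clm:front} persists under further interaction, because the honest party uses only its signs and fresh coins. Since $K(2/q)^m=q^{g-m}$, after (P3) we have
\begin{equation}\label{eq:guess}
\pg(\bx,\Omega|V)\le q^{g-m}\ \text{ for a dishonest Alice},\qquad
\pg(\bu,\Omega|V)\le q^{g-m}\ \text{ for a dishonest Bob}.
\end{equation}

\subsection{Security Analysis}
\noindent\emph{\textbf{\underline{(i) Soundness and correctness:}}}
By Claim~\ref{clm:front} and the Chernoff bound, at most $m/400=g/4$ multiplication steps fail, except with probability $2^{-\Omega(k)}$. Bob then accepts in (R1). At every index whose step succeeded, the word in (T3) equals $f_jr_j+h_j$. By (L2) and (L3), Bob recovers $h^*=fr+h$, and $\bar h^*=\sigma\bar f+\bar h=W_\sigma$.

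\medskip\noindent\emph{\textbf{\underline{(ii) Concealment, and security of OT for Alice:}}}
Let $V$ be Bob's view after (P3), and let $\mathbf y=(f_j-u_j)_j$. By (L1), $\bar f$ is uniform on $\bbF_q^{5g}$, and $f$ is independent of $(\bu,V,\Omega)$. So, given $V$, each value of $(\bar f,\mathbf y)$ occurs together with $\Omega$ with probability at most $q^{-5g}\max_{\bu}\bbP(\bu,\Omega|V)$. Summing over $\mathbf y$ and using~\eqref{eq:guess},
\[
\pg(\bar f,\Omega|V,\mathbf y)\le q^{m}q^{-5g}q^{g-m}=q^{-4g}.
\]
The leftover hash lemma now gives concealment, with error $2^{-\Omega(k)}$, for $\ell\le g$.

In the OT, whatever $\mathbf e$ and $\mathbf w$ Bob sends, $\mathbf y'$ is masked by an independent uniform word of the code in (L3). For guessing $\bar f$, it is therefore equivalent to its coset, which takes at most $q^{3g}$ values. Since $W_1-W_0=\bar f$, Bob guesses $(W_0,W_1)$ with probability at most $q^{-g}+\bbP(\Omega^c)$.

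\medskip\noindent\emph{\textbf{\underline{(iii) Binding:}}}
Acceptable openings of different strings have $f\ne f'$. By (L2), the corresponding $\bu$ and $\bu'$ differ at $80g$ or more indices. At $78g$ or more of these, both checks hold, so that $x_j=(v_j'-v_j)/(u_j-u_j')$. By guessing $78g$ such indices and the other $22g$ coordinates, Alice would find $\bx$. By~\eqref{eq:guess}, she cheats with probability at most $2^mq^{22g}q^{g-m}+\bbP(\Omega^c)=2^{-\Omega(k)}$.

\medskip\noindent\emph{\textbf{\underline{(iv) Security of OT for Bob:}}}
Fix $\sigma$ and Alice's view after (P3), and put $\pi(\bx)=\bbP(\bx,\Omega|V)$. Let $\bx,\bx'$ agree in exactly $i=i(\bx,\bx')$ coordinates. Form $\mathbf e,\mathbf e'$ from them with a common $\mathbf w$ and independent $r,r'$. By (L1), any $13g$ of the values $r_j-r_j'$ are independent and uniform. Where $x_j\neq x_j'$, the term $w_j(x_j-x_j')$ is uniform. Hence
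\[
\bbP(\mathbf e=\mathbf e')\le q^{-(m-i)-\min(i,13g)},\qquad\text{and so}\qquad q^m\bbP(\mathbf e=\mathbf e')-1\le q^{i-13g}.
\]
Also $\sum_{\bx'}q^{i(\bx,\bx')}\le(2q)^m$. By Cauchy--Schwarz, the squared $\ell_1$ distance between the law of $(\mathbf w,\mathbf e)$ on $\Omega$ and the uniform measure of the same mass is at most
\[
\sum_{\bx,\bx'}\pi(\bx)\pi(\bx')q^{i(\bx,\bx')-13g}\le(2q)^mq^{-13g}\max_\bx\pi(\bx).
\]
By~\eqref{eq:guess}, this has mean at most $2^mq^{-12g}\le q^{-11g}$. Thus, for either $\sigma$, Bob's message is $2^{-\Omega(k)}$-close to uniform given Alice's view.

By (i), (ii) and (iv), steps (T1)--(T3) complete a $(2^{-\Omega(k)},2^{-\Omega(k)})$ raw transfer. Claim~\ref{clm:raw} finishes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Claim~\ref{clm:select}}\label{app:select}
The parties keep an affine subspace, initially $\bbF_2^s$. In each round, one of them splits it into two parallel hyperplanes, uniformly at random, and the other picks a uniform half. The roles alternate. For honest parties the final point is uniform.

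Suppose one party is honest, and assume $p>0$. Let $A_i$ be the expected average of $f$ on the subspace of dimension $i$. If the honest party picks the half, then $A_{i-1}=A_i$. If it picks the split, then $A_{i-1}\le2A_i$. In this case the average also grows by at most the absolute value of a random nontrivial Fourier coefficient of $f$ on the subspace. By Parseval's identity, $A_{i-1}\le A_i+\sqrt{2^{1-i}A_i}$, and so $\sqrt{A_{i-1}}\le\sqrt{A_i}+2^{-(i+1)/2}$.

Put $j=\min(s,\lceil\log\frac1p\rceil)$. Summing over $i>j$ gives $\sqrt{A_j}\le2.71\sqrt p$. Then $A_0\le2^{\lceil j/2\rceil}A_j\le15\sqrt p$. \qed

\subsection{Proof of Claim~\ref{clm:raw}}
Correctness is clear. For a dishonest Alice, let $V^*$ have the law of her view when $\sigma=0$. Draw $S_i^*$ from the conditional law of Bob's output given this view and $\sigma=i$. The error is at most $\epsilon$.

For a dishonest Bob, the simulator runs the raw transfer itself. It sets $\sigma^*=0$ if the value of $W_0$ has conditional probability above $\sqrt p$ given $V$, and $\sigma^*=1$ otherwise. Then $\pg(W_0,\{\sigma^*=1\}|V)\le\sqrt p$. At most $p^{-1/2}$ values of $W_0$ exceed the threshold, so also $\pg(W_1,\{\sigma^*=0\}|V)\le\sqrt p$. Revealing $H_{\sigma^*}$ and $H_{\sigma^*}(W_{\sigma^*})$ multiplies these bounds by at most $2^\ell$. By the leftover hash lemma on each of the two events, the other pad is uniform up to total error $2^\ell p^{1/4}\le p^{1/8}$. The simulator reads $s_{\sigma^*}$ and replaces the other ciphertext by a uniform string. \qed

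\subsection{Proof of Claim~\ref{clm:inner}}\label{app:inner}
We work in the sign model. We first obtain fair coins, then shrink the advantage of the cheaters over the honest parties, and finally build a raw transfer.

\begin{claim}\label{clm:coin}
For all $L$ and $\eta>0$, the parties can toss an index in $\mathbb Z_L$, with Bob allowed to reject, as follows. Honest parties agree on a uniform index, up to error $\eta$. Against a cheater, the honest party outputs any given index with probability at most $(1+\eta)/L$.
\end{claim}
\begin{proof}
We use the two-round hashing commitment of~\cite{dks,cdn} on $N\to\infty$ signs. Put $B=\lceil2^Ne^{-N\rho_0^2/(8r_A^2)}\rceil$. Bob sends a uniformly random function $F_1$ on $\{\pm1\}^N$ with $B$ values, and Alice returns $F_1(\ba)$. They repeat this with a function $F_2$ with $N^3$ values. Alice sends a random function $F_3$ into $\mathbb Z_L$, and Bob sends a uniform $j\in\mathbb Z_L$. Alice then reveals $\ba$, and the index is $F_3(\ba)+j$. Bob rejects unless both hash values match and $\langle\ba,\mathbf b\rangle\ge\frac34\rho_0N$. Honest parties succeed with probability $1-o(1)$.

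Let Alice be dishonest, and let $\nu_i$ be the mean of $b_i$ given her view. By Hoeffding's inequality, the set $\mathcal S=\{\ba:\sum_ia_i\nu_i\ge\rho_0N/2\}$ has at most $B$ elements. Bob's messages do not depend on $\mathbf b$, so a revealed string outside $\mathcal S$ is accepted with probability $o(1)$. Some fibre of $F_1$ contains $N$ elements of $\mathcal S$ with probability at most $B/N!$. Otherwise, $F_2$ is injective on the part of $\mathcal S$ in the chosen fibre, except with probability $1/N$. So, up to error $o(1)$, Alice is bound to one string before she sees $j$.

Let Bob be dishonest, and let $\nu_i$ be the mean of $a_i$ given his view. The conditional probability of $\ba$ is at most $2^{-N}e^{\sum_i\nu_ia_i}$. By Chebyshev's inequality, $\sum_i\nu_ia_i\le2Nr_B^2$ with probability $1-o(1)$. After the two hash values, he guesses $\ba$ with probability at most $BN^32^{-N}e^{2Nr_B^2}+o(1)$, which tends to zero by~\eqref{eq:gap}. So $F_3(\ba)$ is $o(1)$-close to uniform when he chooses $j$.
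\end{proof}

A \emph{cell} is a finite protocol in which Alice outputs a sign $a$ and Bob outputs a sign $b$. Call $(\rho,\alpha,\beta)$ \emph{attainable} if for every tolerance $\epsilon>0$ some cell satisfies:
\begin{itemize}
\item $|\bbE ab-\rho|\le\epsilon$ for honest parties, whatever the unknown correlation of the model;
\item $\bbE\,(\bbE[b|V])^2\le\alpha+\epsilon$ for every dishonest Alice;
\item $\bbE\,(\bbE[a|V])^2\le\beta+\epsilon$ for every dishonest Bob.
\end{itemize}

For each integer $t\ge1$, the triple $(\rho_0^t,r_A^{2t},r_B^{2t})$ is attainable. Indeed, Alice publishes many signs, and Bob lets $\hat\rho$ be the larger of $\rho_0$ and their empirical correlation with his own. Each party then multiplies $t$ fresh signs. Bob further multiplies his product by a private sign of mean $(\rho_0/\hat\rho)^t$.

The next claim is the main step. Bob measures the power of a received signal, and this limits how well Alice can predict it, even if she deviates.

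\begin{claim}\label{clm:power}
If $(\rho,\alpha,\beta)$ is attainable, $\rho>0$, and $N$ is a positive integer with $N\rho^2\le1$, then
\[
\big(0.098\sqrt N\rho,\ \ 0.01(\sqrt N\rho+2\sqrt\alpha)^2,\ \ 2N\beta\big)
\]
is attainable. The same holds with the parties exchanged.
\end{claim}
\begin{proof}
Fix a small $\eta$, a cell with tolerance much smaller than $\eta$, and a large $L$. In a \emph{trial}, the parties run $N$ cells with outputs $(a_i,b_i)$. Alice draws a uniform sign $a$ and sends all the products $aa_i$. Bob multiplies the $i$th of these by $b_i$ to get $z_i$, and sets $S=N^{-1/2}\sum_iz_i$.

They run $L$ trials, with statistics $S_l$, and then toss an index $J$ by Claim~\ref{clm:coin}. Alice outputs the sign $a$ of trial $J$. Bob privately tests whether
\begin{equation}\label{eq:test}
\textstyle\sum_{l\ne J}S_l^2\le L(1+N\rho^2+\eta).
\end{equation}
Let $\theta=\arctan\frac1{10\sqrt N}$. If the toss and the test succeed, Bob outputs a sign with mean $\sin(\theta\sqrt NS_J)$. Otherwise he outputs a uniform sign. For independent signs $z_i$ with means $\nu_i$,
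\begin{equation}\label{eq:char}
\bbE\,e^{\mathrm i\theta\sum_iz_i}=\prod_i(\cos\theta+\mathrm i\nu_i\sin\theta).
\end{equation}
This number has modulus in $[e^{-1/200},1]$ and argument $\sum_i\arctan(\nu_i\tan\theta)$.

\emph{Honest parties.} We have $\bbE S^2\le1+N\rho^2+\eta/2$, so the test passes with probability tending to one as $L\to\infty$. For $\nu_i=\rho$, the argument in~\eqref{eq:char} lies between $0.99x$ and $x$, where $x=\sqrt N\rho/10\le0.1$. The imaginary part therefore exceeds $0.98x$. Bob lowers the correlation to the stated value by multiplying his output by a private sign of fixed mean. This cannot help a cheater.

\emph{Dishonest Alice.} Given her view before the toss, all the $z_i$ in all trials are independent. In trial $l$, let their means be $\nu_{li}$, and put
\[
\mu_l=N^{-1/2}\textstyle\sum_i\nu_{li},\qquad w_l=N^{-1}\sum_i\nu_{li}^2,\qquad\bar w=L^{-1}\sum_lw_l .
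\]
Then $\bbE\bar w\le\alpha+\eta$, and $S_l^2$ has conditional mean $1+\mu_l^2-w_l$. Let $\mathcal E$ be the event $L^{-1}\sum_l\mu_l^2\le N\rho^2+\bar w+3\eta$. The $S_l^2$ are conditionally independent and lie in $[0,N]$. So, for large $L$, outside $\mathcal E$ the test~\eqref{eq:test} passes with probability at most $\eta$, whatever $J$ is.

By~\eqref{eq:char} and $|\arctan y-y|\le|y|^3/3$, the conditional mean of $\sin(\theta\sqrt NS_l)$ has absolute value at most $(|\mu_l|+\sqrt{w_l})/10$. Reveal Bob's result of the toss to Alice, which only helps her. The test does not involve trial $J$, so it is conditionally independent of $S_J$. Claim~\ref{clm:coin} and Minkowski's inequality give
\[
\bbE\,(\bbE[b|V])^2\le\eta+\frac{1+\eta}{100}\,\bbE\Big[\mathbf 1_{\mathcal E}\frac1L\sum_l(|\mu_l|+\sqrt{w_l})^2\Big]
\le\eta+\frac{1+\eta}{100}\Big(\sqrt{N\rho^2+\alpha+4\eta}+\sqrt{\alpha+\eta}\Big)^2 .
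\]
As $\eta\to0$, the limit is at most the stated bound.

\emph{Dishonest Bob.} In one trial, let $\nu_i$ be the mean of $a_i$ given his view after the cells. Alice's message passes $a$ through independent BSCs, so it carries at most $\sum_i\psi(\nu_i)$ nats about $a$. By both inequalities in~\eqref{eq:psi}, the posterior mean of $a$ has second moment at most $2N(\beta+\eta)\ln2$. The toss multiplies this bound by at most $1+\eta$.
\end{proof}

We apply Claim~\ref{clm:power} once in each direction. (Reversing the direction of a channel is also used for elastic channels in~\cite{cdlr}.) Start from $(\rho,\alpha,\beta)=(\rho_0^t,r_A^{2t},r_B^{2t})$, and put $\zeta=\alpha\beta/\rho^2$. By~\eqref{eq:gap}, $\rho^2\le\alpha\le\zeta$, and $\zeta\to0$ as $t\to\infty$. With $N_1=\lceil\alpha/\rho^2\rceil$ we attain a triple with
\[
\rho_1^2=\Theta(\alpha),\qquad\alpha_1=\Theta(\alpha),\qquad\beta_1=\Theta(\zeta),
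\]
where the implied constants are absolute. Now exchange the parties and take $N_2=\lceil10^4\beta_1/\rho_1^2\rceil=\Theta(\zeta/\alpha)$. This gives
\[
\rho_2^2=\Theta(\zeta),\qquad\alpha_2=2N_2\alpha_1=O(\rho_2^2),\qquad\beta_2\le(0.102/0.098)^2\rho_2^2<1.09\rho_2^2 .
\]
For large $t$, both applications meet the condition $N\rho^2\le1$. Renaming, we have for arbitrarily small $\rho>0$ a cell with honest correlation in $[0.999\rho,1.001\rho]$ and with second-moment bounds $\alpha=O(\rho^2)$ and $\beta=1.1\rho^2$.

\medskip\noindent\textbf{The raw transfer.} We use the pairing idea of Cr\'epeau and Kilian~\cite{ck}. Let $\rho\to0$, and put $N=\lceil\rho^{-3}\rceil$ and $\Lambda=N\rho^2\to\infty$.
\begin{enumerate}
\item The parties run $2N$ cells, with outputs $(a_i,b_i)$ and $(a_i',b_i')$. Alice sends all the products $a_ia_i'$.
\item Bob computes $e_i=a_ia_i'b_ib_i'$. He sends $d_i=\sigma$ if $e_i=1$, and $d_i=1-\sigma$ otherwise.
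\item Alice sends a random code of $\lceil e^{0.9\Lambda}\rceil$ words $\mathbf t(w)\in\{\pm1\}^N$. She draws independent uniform indices $W_0,W_1$ and sends $a_it_i(W_{d_i})$ for all $i$.
\item If $e_i=1$, Bob multiplies the $i$th of these signs by $b_i$ to get $y_i$. Otherwise he sets $y_i=0$. He outputs a $w$ maximizing $\langle\mathbf y,\mathbf t(w)\rangle$.
\end{enumerate}

\emph{Honest parties.} We have $y_it_i(W_\sigma)=(a_ib_i+a_i'b_i')/2$. By Chebyshev's inequality, with probability $1-o(1)$ the correct word scores at least $0.99N\rho$, and $\mathbf y$ has at most $0.51N$ nonzero entries. Every other word is independent of $\mathbf y$. By Hoeffding's inequality, it reaches this score with probability at most $e^{-0.99^2\Lambda/1.02}\le e^{-0.96\Lambda}$. By the union bound, Bob errs with probability $o(1)$.

\emph{Dishonest Alice.} Given her view after step 1, the $e_i$ are independent with means $\pm\nu_i\nu_i'$, where $\nu_i,\nu_i'$ are the conditional means of $b_i,b_i'$. The product rule gives $\bbE\,\nu_i^2\nu_i'^2\le\alpha^2$. By Pinsker's inequality and~\eqref{eq:psi}, Bob's message is within $\sqrt N\alpha=O(\sqrt\rho)$ of uniform, for either $\sigma$.

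\emph{Dishonest Bob.} List Alice's outputs as $a_1,\dots,a_{2N}$, with means $\nu_j$ given his view after the cells. Their conditional probability is $2^{-2N}e^\Xi$, where $\Xi=\sum_j\ln(1+\nu_ja_j)$. Given all the earlier cells, the $j$th term has mean at most $\beta\ln2$, by~\eqref{eq:psi}. Its second moment is at most $\beta$, because $x\ln^2x\le(x-1)^2$. Now $2N\beta\ln2<1.53\Lambda$. So Chebyshev's inequality for martingales gives $\bbP(\Xi>1.6\Lambda)=O(1/\Lambda)$.

Fix Bob's coins, the code and $(W_0,W_1)$. The $2N$ signs that Alice sends then determine her $2N$ outputs. So each value of these signs occurs together with $\Xi\le1.6\Lambda$ with probability at most $2^{-2N}e^{1.6\Lambda}$. Summing over these values, Bob guesses $(W_0,W_1)$ with probability at most $e^{1.6\Lambda-1.8\Lambda}+O(1/\Lambda)$.

This is an $(o(1),o(1))$ raw transfer, and Claim~\ref{clm:raw} proves Claim~\ref{clm:inner}. \qed

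\subsection{Proof of Claim~\ref{clm:front}}\label{app:front}
Let both parties be honest, and fix $\bX,\bY$. Replacing $\tilde G$ by $G$ changes the law of $(\tilde\bX,\tilde\bY)$ by at most $2^{-k}$. The differences $\tilde X_j-\tilde Y_j$ are then i.i.d.\ $\cN(0,2+\|\bX-\bY\|^2)$. Given $\tilde\bX,\tilde\bY$, and averaging over the phases, the pairs $(a_j,b_j)$ are independent, with uniform marginals and correlations $\frac12\cos(\omega(\tilde X_j-\tilde Y_j))$. So they are i.i.d.\ with correlation $\frac12e^{-\omega^2(2+\|\bX-\bY\|^2)/2}\ge\rho_0$.

Let Alice be dishonest; the argument for Bob is the same. Let $V$ be her view of the source. Given $V$, consider the supremum of the probabilities that $\bY$ lies in a ball of radius $\gamma_A$. Rational centres suffice, and the supremum has mean at most $2^{1-k}$. By Markov's inequality it is at most $2^{-k/2}$, except with probability $2^{1-k/2}$. We exclude the exceptional views from $\Omega$.

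For any other view, apply Theorem~\ref{thm:gauss} to the conditional law of $\bY$, with $k/2$ in place of $k$ and $T=2\pi/\omega$. The function $\Delta_K$ takes values in $[0,1]$ and is $D$-Lipschitz in $G$. So the average of $\Delta_K(\tilde G)$ over uniform strings is at most $e^{\tau M}/K+2^{-k/8}+2^{-k}$. By Claim~\ref{clm:select}, its expectation in the protocol is $O(\sqrt{e^{\tau M}/K}+2^{-k/16})$.

Bob's moves in (P1) do not depend on $\bY$. Hence, given Alice's whole view, $\tilde\bY\bmod T$ has law $P_{\tilde G}$. Choose $Q$ from a countable dense subset of $\cQ$, within $2^{-k}$ of the infimum. Using auxiliary randomness, define $\Omega$ so that the law of $\tilde\bY\bmod T$ on $\Omega$ is $\min(P_{\tilde G},KQ)$. This event has the stated probability.

Finally, suppose that $\tilde\bY\bmod T$ has law $Q$, and give Alice the vector $\mathbf W$ from the definition of $\cQ$. For any phases, Bob's signs are then independent with means $r_A\cos(\omega W_j+\phi_j)$. This is the sign model. \qed

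\subsection{Proof of Theorem~\ref{thm:sfe}}
By the completeness of OT, it suffices to realize $\kappa=k^{\Omega(1)}$ independent bit OTs, with abort and with error $2^{-\Omega(\kappa)}$. We combine inner-product correlations~\cite{gims} with linear authentication tags~\cite{bdoz}.

\medskip\noindent\textbf{A dealer.} Let $s=4\kappa$ and $\mathbb K=\bbF_{2^{2s}}$. For $i\le\kappa$, a dealer draws uniform $u_i,x_i\in\mathbb K$ and $v_i\in\bbF_2$. It gives $(u_i,v_i)$ to Alice, and $x_i$ and $z_i=\mathrm{Tr}(u_ix_i)+v_i$ to Bob. Bob also gets a uniform global key $\Gamma\in\bbF_2^{3\kappa}$. For each bit $w$ of each $u_i$, Bob gets a fresh uniform key $\Gamma_w\in\bbF_2^{3\kappa}$ and Alice gets the tag $\Gamma_w+w\Gamma$. Sums of tags authenticate sums of bits. The bits of the $x_i$ are authenticated symmetrically.

The analysis of (P3) and (T1)--(T4) shows that, in the sign model, $O(m)$ signs give an OT with error $2^{-\Omega(m)}$. By completeness and the product rule, some protocol $\Pi$ realizes the dealer in the sign model, with abort and error $2^{-3\kappa}$, from $M=\mathrm{poly}(\kappa)$ signs. Choose $\kappa=k^{\Omega(1)}$ with $M^4\le c_1k$. Claim~\ref{clm:front} then applies with $\tau=1/M$ and $K=2^\kappa$, and gives $\bbP(\Omega^c)=2^{-\Omega(\kappa)}$.

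\medskip\noindent\textbf{Protocol.} The parties run (P1), (P2) and $\Pi$. They then select $R\in\mathbb K$ by Claim~\ref{clm:select}, replacing $0$ by $1$. Let $u_{ij}$ and $x_{ij}$, $j\le2s$, be the coordinates of $Ru_i$ and $R^{-1}x_i$ in a pair of trace-dual bases. Alice opens $u_{ij}$ for $2\le j\le s$, with tags. Bob then opens $x_{ij}$ for $j>s$, with tags. A party aborts if a tag is wrong. They put
\[
v_i'=v_i+\sum_{j>s}u_{ij}x_{ij},\qquad z_i'=z_i+\sum_{j=2}^su_{ij}x_{ij},\qquad\text{so that}\qquad z_i'=u_{i1}x_{i1}+v_i' .
\]
These are $\kappa$ random OTs, with strings $(v_i',v_i'+u_{i1})$ and choices $x_{i1}$. They convert to OTs on chosen inputs by~\cite{beaver}.

\medskip\noindent\textbf{Security.} Let Alice be dishonest; the other case is symmetric. Consider her view and Bob's output after $\Pi$. Outside an event of probability $\bbP(\Omega^c)+K2^{-3\kappa}$, their joint law is at most $K$ times their law in an ideal execution with the dealer. Enlarge her view by her share and the abort flag, drawn from their conditional law in that ideal execution. The bound by a factor $K$ persists. In the ideal execution without abort, $(x_1,\dots,x_\kappa,\Gamma)$ is uniform given the enlarged view.

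To open a false bit successfully, Alice must guess $\Gamma$. Outside the excluded event, this has probability at most $K2^{-3\kappa}$. Apart from it, her enlarged view and her messages determine whether Bob aborts. Together with the bits he opens, they also determine his tags and all the pairs $(u_{i1},v_i')$.

Outside the excluded event, the guessing probability of $x_i$, given the enlarged view after $\Pi$ and all the other $x_{i'}$, is at most $K2^{-2s}$. The $s+1$ bits $x_{i1},x_{i,s+1},\dots,x_{i,2s}$ form a universal hash of $x_i$ with seed $R\in\mathbb K^*$. For a uniform selected string, they are therefore within $\sqrt{K2^{1-s}}+2^{-2s}\le2^{-\kappa}$ of uniform. Apply Claim~\ref{clm:select} to this distance, as a function of $R$, for each enlarged view. By concavity, the distance in the protocol is at most $15\cdot2^{-\kappa/2}$.

A hybrid argument over $i$ shows that all these bits are jointly uniform up to error $2^{-\Omega(\kappa)}$. Up to this error, Bob's choices $x_{i1}$ are uniform and independent of Alice's final enlarged view. That view determines the abort decision and the pairs $(u_{i1},v_i')$, and Bob's outputs are $u_{i1}x_{i1}+v_i'$. A simulator samples the view and submits these pairs to the ideal random OTs. This completes the proof. \qed

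\end{document}
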